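# A short proof that two semidefinite bounds coincide for quadratic forms over the ℓ₁ unit ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the maximization of a real quadratic form over the $\ell_1$ unit ball, Xia proved that the direct semidefinite programming (SDP) bound equals the optimal d.c. (difference of convex functions) bound for the reformulation over the simplex. We give a short proof of this theorem. A feasible matrix of the direct relaxation is embedded in twice the dimension and shifted by a rank-one matrix, after which one line verifies its feasibility. No generalized inverse, eigenvalue decomposition or case distinction is needed. The comparison with the doubly nonnegative bound, which completes the theorem, is also proved in full.

**Keywords.** Quadratic programming, semidefinite programming, $\ell_1$ unit ball, d.c. bound.

**Mathematics Subject Classification.** 90C20, 90C22.

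## 1. Introduction

Different formulations of a nonconvex quadratic program lead to different semidefinite programming (SDP) relaxations, and it is useful to know when the resulting bounds agree. We consider this question for

$$
\mathrm{QPL1}(Q):\quad \max\left\{x^TQx:\ \|x\|_1\le 1\right\},
$$

where $Q$ is a real symmetric $n\times n$ matrix. A direct SDP relaxation, with a matrix variable of order $n$, appears in the work of Nesterov [5] and of Pınar and Teboulle [6].

Other relaxations come from splitting the variables. Put

$$
A=[\,I\ \ -I\,]\in\mathbb R^{n\times 2n},\qquad \widetilde Q=A^TQA .
$$

The substitution $x=Ay$ turns $\mathrm{QPL1}(Q)$ into the standard quadratic program of maximizing $y^T\widetilde Qy$ over the unit simplex. To this program one can apply the doubly nonnegative (DNN) relaxation [3], or the d.c. bounds of Bomze [2]. Anstreicher and Burer [1] expressed the optimal d.c. bound as an SDP and showed that the DNN bound is at least as tight. Bomze, Frommlet and Rubey [4] showed that the DNN bound is also at least as tight as the direct bound. Xia [7, Theorem 2.2] connected these results by proving that the direct bound and the optimal d.c. bound are equal. A second equivalence, stated in [7, Theorem 3.2] for sparse principal component analysis, was later found to be incorrect [8] and is not considered here.

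Xia's is the only earlier proof of the equality that we know. Its hard part is to lift a solution of the direct relaxation to a solution of the d.c. relaxation. That argument rescales the matrix by a Moore–Penrose inverse, treats vanishing weights separately, and takes an eigenvalue decomposition. Two block-matrix inequalities are then carried through two successive congruences.

In this paper we use a different lifting, for which the lower matrix constraint holds by construction and the upper one takes a single line. The only auxiliary inequality in that line is a case of the positive semidefiniteness of a graph Laplacian. The same fact yields the comparison with the DNN bound, so we obtain all of Xia's theorem without quoting any earlier comparison.

Section 2 states the relaxations, proves the theorem and gives an example. Section 3 concludes.

We write $v(\cdot)$ for the optimal value of a problem and $\mathcal S^n$ for the real symmetric matrices of order $n$. For such matrices, $M\preceq N$ means that $N-M$ is positive semidefinite, and $M\bullet N=\operatorname{trace}(MN)$. The symbols $\ge$ and $|\cdot|$ apply entrywise. The all-ones vector is $e$, the diagonal matrix with diagonal $w$ is $\operatorname{Diag}(w)$, and $\Delta_m=\{w\in\mathbb R^m: w\ge0,\ e^Tw=1\}$.

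## 2. SDP bounds for QPL1(Q)

We recall the three relaxations, compare them, and then check that the direct bound can be inexact.

### 2.1. The three relaxations

The direct relaxation [5, 6] is

$$
\mathrm{SDP_{L1}}(Q):\quad \max\left\{Q\bullet X:\ 0\preceq X\preceq \operatorname{Diag}(w),\ w\in\Delta_n\right\}. \tag{2.1}
$$

It is also written with $e^Tw\le1$ in place of $e^Tw=1$. This makes no difference, since increasing an entry of $w$ preserves $X\preceq\operatorname{Diag}(w)$.

As in [7, (2.7)], the optimal d.c. bound of [1] is the value of

$$
\mathrm{DC}(\widetilde Q):\quad \max\left\{\widetilde Q\bullet Y:\ yy^T\preceq Y\preceq \operatorname{Diag}(z),\ \ y,z\in\Delta_{2n}\right\}. \tag{2.2}
$$

Here $yy^T\preceq Y$ is the Schur complement form of the constraint $\begin{pmatrix}1&y^T\\ y&Y\end{pmatrix}\succeq0$.

The doubly nonnegative relaxation [3, 4] is

$$
\mathrm{DNN}(\widetilde Q):\quad \max\left\{\widetilde Q\bullet Y:\ e^TYe=1,\ Y\succeq0,\ Y\ge0\right\}. \tag{2.3}
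$$

(The "min" in [7, (2.9)] is a misprint; compare [7, (2.19)].)

### 2.2. Comparison of the bounds

The following lemma is the classical fact that a weighted graph Laplacian is positive semidefinite. It is used for a related comparison in [4, Lemma 1].

**Lemma 2.1.** *If $Z\in\mathcal S^m$ and $Z\ge0$, then $Z\preceq\operatorname{Diag}(Ze)$. In particular, $ww^T\preceq\operatorname{Diag}(w)$ for all $w\in\Delta_m$.*

*Proof.* For every $u\in\mathbb R^m$,

$$
u^T\left(\operatorname{Diag}(Ze)-Z\right)u=\tfrac12\sum_{i,j}Z_{ij}(u_i-u_j)^2\ge0 .
$$

For the second claim take $Z=ww^T$, so that $Ze=w$. □

**Theorem 2.2** (Xia [7]). *For every $n\ge1$ and every $Q\in\mathcal S^n$,*

$$
v(\mathrm{SDP_{L1}}(Q))=v(\mathrm{DC}(\widetilde Q))\ \ge\ v(\mathrm{DNN}(\widetilde Q))\ \ge\ v(\mathrm{QPL1}(Q)).
$$

*Proof.* Each of the four steps sends a feasible point of one problem to a feasible point of another with the same objective value. Note that $\widetilde Q\bullet Y=Q\bullet(AYA^T)$ for all $Y\in\mathcal S^{2n}$.

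(a) $v(\mathrm{SDP_{L1}}(Q))\le v(\mathrm{DC}(\widetilde Q))$. Given $(X,w)$ feasible for (2.1), set

$$
y=\frac12\begin{pmatrix}w\\ w\end{pmatrix}\in\Delta_{2n},\qquad Y=yy^T+\frac14A^TXA. \tag{2.4}
$$

Since $Ay=0$ and $AA^T=2I$, we have $AYA^T=X$. Since $X\succeq0$, we have $Y\succeq yy^T$.

Write an arbitrary $u\in\mathbb R^{2n}$ as $u=\begin{pmatrix}p+q\\ p-q\end{pmatrix}$ with $p,q\in\mathbb R^n$. Then $y^Tu=w^Tp$ and $Au=2q$, so Lemma 2.1 and $X\preceq\operatorname{Diag}(w)$ give

$$
u^TYu=(w^Tp)^2+q^TXq\ \le\ \sum_{i=1}^n w_i\left(p_i^2+q_i^2\right)=u^T\operatorname{Diag}(y)\,u. \tag{2.5}
$$

Thus $Y$ is feasible for (2.2) with $z=y$.

(b) $v(\mathrm{DC}(\widetilde Q))\le v(\mathrm{SDP_{L1}}(Q))$. Given $(Y,y,z)$ feasible for (2.2), define $w\in\Delta_n$ by $w_i=z_i+z_{n+i}$. From $0\preceq Y\preceq\operatorname{Diag}(z)$ we get

$$
0\preceq AYA^T\preceq A\operatorname{Diag}(z)A^T=\operatorname{Diag}(w),
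$$

so $(AYA^T,w)$ is feasible for (2.1).

(c) $v(\mathrm{DNN}(\widetilde Q))\le v(\mathrm{DC}(\widetilde Q))$. Given $Y$ feasible for (2.3), set $y=Ye\in\Delta_{2n}$. As $Y\succeq 0$, the Cauchy–Schwarz inequality gives

$$
(u^Ty)^2=(u^TYe)^2\le(u^TYu)(e^TYe)=u^TYu\qquad\text{for all }u\in\mathbb R^{2n},
$$

that is, $yy^T\preceq Y$. Lemma 2.1 gives $Y\preceq\operatorname{Diag}(y)$. Thus $Y$ is feasible for (2.2) with $z=y$.

(d) $v(\mathrm{QPL1}(Q))\le v(\mathrm{DNN}(\widetilde Q))$. Given $\|x\|_1\le1$, choose $w\in\Delta_n$ with $w\ge|x|$ and set $y=\frac12\begin{pmatrix}w+x\\ w-x\end{pmatrix}$. Then $y\in\Delta_{2n}$ and $Ay=x$. Hence $yy^T$ is feasible for (2.3), with objective value $x^TQx$. □

**Remark 2.3.** The simplification lies in step (a). Step (b) is Xia's argument, step (c) reproves the dominance result of [1], and step (d) is the standard rank-one lifting.

In step (a), the vector $y$ and the term $\frac14A^TXA$ are also present in [7], where the lifted matrix can be written as

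$$
\frac14\begin{pmatrix}\operatorname{Diag}(w)&\operatorname{Diag}(w)\\ \operatorname{Diag}(w)&\operatorname{Diag}(w)\end{pmatrix}+\frac14A^TXA .
$$

We make two changes. First, we replace the block matrix by $yy^T$. This does not affect the objective, and it builds in the constraint $Y\succeq yy^T$. Second, we test the remaining constraint in sum and difference coordinates. These coordinates are standard, and they occur in [7, Section 3] for another problem. In them, $\operatorname{Diag}(y)-Y$ becomes the direct sum of $\operatorname{Diag}(w)-ww^T$ and $\operatorname{Diag}(w)-X$. The hypothesis on $X$ therefore applies as it stands, with no rescaling or diagonalization. Since we never divide by $w_i$, zero weights need no separate treatment.

### 2.3. An instance where the direct bound is inexact

Xia [7, Section 2.3] also disproved a conjecture from [6], that the direct bound is exact whenever the off-diagonal entries of $Q$ are nonnegative. His argument starts from an instance with an inexact DNN bound, and so needs $n\ge5$. A matrix of order three from [4, Section 5] already suffices. Its direct bound is reported there numerically (about $1.1429$ in our sign convention), and the gap can be checked by hand. Let

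$$
Q=\begin{pmatrix}1&0&1\\0&1&1\\1&1&1\end{pmatrix},\qquad d=\frac17\begin{pmatrix}2\\2\\-3\end{pmatrix},\qquad w=|d|\in\Delta_3,\qquad X=\operatorname{Diag}(w)-dd^T .
$$

Clearly $X\preceq\operatorname{Diag}(w)$. By Lemma 2.1, $(d^Tu)^2\le(w^T|u|)^2\le\sum_iw_iu_i^2$ for all $u$, so $X\succeq0$. Moreover, $Q\bullet X=1-d^TQd=8/7$.

On the other hand, no entry of $\widetilde Q$ exceeds $1$, so $v(\mathrm{DNN}(\widetilde Q))\le1$. The point $x=(1,0,0)^T$ has $x^TQx=1$. Theorem 2.2 now gives

$$
v(\mathrm{SDP_{L1}}(Q))=v(\mathrm{DC}(\widetilde Q))\ge\frac87>1=v(\mathrm{DNN}(\widetilde Q))=v(\mathrm{QPL1}(Q)).
$$

## 3. Conclusion

For quadratic forms over the $\ell_1$ unit ball, the hard direction of Xia's theorem reduces to the lifting (2.4) and the inequality (2.5). The lemma used there also gives the comparison with the DNN bound. None of the four constructions depends on $Q$. In particular, $Y\mapsto AYA^T$ maps the feasible matrices of the d.c. relaxation onto those of the direct relaxation, and (2.4) turns any optimal solution of the direct relaxation into an optimal solution of the d.c. relaxation.
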